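# Competing with Hindsight in Saturated Control of Marginally Stable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of an unknown, partially observed, marginally stable linear system through a saturating actuator, with no assumption on the disturbances. The benchmark is the best input sequence in hindsight. We give one randomized controller with the following guarantee on every such system. If an input sequence that stays a fixed distance inside the actuator limits would have kept the output below $M$ until time $t$, then the controller keeps it below a polynomial in $M$, times a random factor that does not depend on $t$. In particular, whenever a clairvoyant can keep the output bounded with any margin to spare, the learner does so almost surely. Randomness is necessary: every deterministic controller fails on a four-dimensional family with a single unknown parameter. When the state is observed and the disturbances are small, a deterministic version settles in time linear in the initial state, with polynomial dependence on the system's parameters for each fixed Jordan block size. The proofs turn the anomaly-freeness and volume doubling arguments of Ghai, Lee, Singh, Zhang and Zhang into tools for control.

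## 1 Introduction

This paper is about controlling an unknown linear time-invariant system
$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad y_t=Cx_t+\eta_t, \tag{1}$$
when the inputs $u_t$ must lie in a bounded set and the disturbances $\xi_t,\eta_t$ are arbitrary. Bounded inputs cannot hold back exponential growth, so the natural class consists of the systems with spectral radius $\rho(A)\le 1$. It includes chains of integrators and repeated oscillators, whose states can grow polynomially.

Classical control theory stabilizes these systems with bounded feedback when the model is known [Tee92, YSS97]. The larger the state, the more gently such feedback must act, and the more precise its model must be. Published adaptive methods therefore restrict the plant or assume stochastic noise that reveals the parameters. Under adversarial disturbances the parameters need not be identifiable.

Ghai et al. [GLS+20] showed that this obstacle does not prevent *prediction*. Although the state may grow, it is always close to a combination of earlier states with small coefficients, and this gives sublinear regret without parameter recovery. We ask for the corresponding statement about control. On an individual disturbance sequence, can a learner keep the system in check whenever some choice of inputs would have done so?

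We prove that it can, with the same actuator. The comparator may know the system and all future disturbances. Its only handicap is that it must eventually stay some positive distance, however small, inside the actuator limits. One pathwise inequality covers adversarial disturbances up to the saturation level, sensor noise of any size, Gaussian noise, and their sums.

The learner has to randomize. Each time the state grows by a constant factor, further digits of the parameters start to matter, and an adversary can use them to defeat any deterministic strategy. A random guess of those digits is right with a probability that does not decay with the scale.

**Paper structure.** Section 2 defines the problem and the controller, and Section 3 discusses earlier work. Section 4 states the results, and Section 5 explains the arguments. Appendix A proves the lower bound. Appendices B–D develop the structural lemmas, and Appendices E and F use them to prove the upper bounds.

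## 2 Problem setting and algorithm

### 2.1 Control against the best inputs in hindsight

The controller knows the dimension of $y_t$ and a compact input set $U\subset\mathbb R^m$ whose convex hull has nonempty interior. This set may be finite, as for a relay. The controller does not know $A,B,C$ or the state dimension $d$.

At time $t$ it observes $y_t$ and chooses $u_t\in U$. An adversary chooses $x_0$ and the disturbances. It sees all inputs and random draws made so far, and it chooses $\xi_t$ after seeing $u_t$. Norms are Euclidean or operator norms.

**Definition 2.1 (Comparators).** Let $U_\gamma$ be the set of points whose closed $\gamma$-ball lies in $\operatorname{conv}U$. A sequence $u^*$ is *$\gamma$-admissible* if $u_t^*\in U_\gamma$ for $t\ge1/\gamma$ and $\|u_t^*\|\le1/\gamma$ for $t<1/\gamma$. It is *admissible* if this holds for some $\gamma>0$. We write $y^*$ for the output of (1) under $u^*$, with the realized initial state and disturbances, and set
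$$M_t^*=1+\max_{s\le t}\|y_s^*\|.$$

The comparator may be chosen after the whole infinite interaction.

### 2.2 Marginally stable systems

The assumption $\rho(A)\le1$ cannot be dropped. For $x_{t+1}=ax_t+u_t$ with $a>1$, a comparator cancels a large $x_0$ in one step, while inputs in $[-1,1]$ cannot prevent divergence.

The margin $\gamma$ cannot be dropped either. Consider $y_{t+1}=2y_t-y_{t-1}+u_t-w_t$ with $y_{-1}=0$ and $y_0=1$. The adversary $w_t=u_t$ forces $y_t=t+1$. Yet the sequence $u^*=w$, corrected in its first two steps, brings the output to zero.

### 2.3 The controller

**Charts.** A *chart* is a nonempty finite list of pairs $(i,j)$, where $i$ is an output coordinate and $j\ge0$ is a lag. It defines the vector $z_t$ with entries $(y_{t-j})_i$, where $y_s=0$ for $s<0$. There are countably many charts.

**Spanners.** The *candidates* at time $t$ are the standard basis vectors and the observations $z_s$ with $s<t$. We maintain an invertible matrix $Z$ of candidates, starting from $Z=I$. While some candidate $w$ has $|(Z^{-1}w)_i|>2$, we replace column $i$ by $w$. We call this a *swap*, and we call $Z$ the *spanner*. This is the approximate barycentric spanner of [AK08].

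**Models.** Let $Z_j$ be obtained from $Z$ by replacing each observation $z_s$ with $z_{s-j}$ and each basis vector with zero. With $\dagger$ denoting the pseudoinverse, define
$$\hat A_{\rm raw}=Z_{-1}Z^{-1},\qquad \hat A_H=\frac1H\sum_{j=1}^H Z_{j-1}Z_j^\dagger .$$
To *sample a model around* $\hat A$, draw matrices $G$ and $\tilde B$ with independent standard Cauchy entries, and set $\tilde A=\hat A+GZ^{-1}$.

The next two routines keep their arguments fixed while they run. Ties are broken lexicographically.

> **Algorithm 1: Probe$(Z,\tilde A,\tilde B,N)$, started at time $t$.**
> 1. Choose a row $v^\top$ of $Z^{-1}$ maximizing $h(v)=\sum_{k<N}\|v^\top\tilde A^k\tilde B\|$. Change its sign if needed so that $v^\top\tilde A^Nz_t\ge0$.
> 2. For $0\le j<N$, play $u_{t+j}\in\arg\max_{u\in U}v^\top\tilde A^{N-1-j}\tilde Bu$.
> 3. Play a fixed element of $U$ for one more step.

> **Algorithm 2: Steer$(\tilde A,\tilde B,N,n_0)$, started at time $t$.** Define
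> $$W_n=\sum_{k<n}(k+1)^2\tilde A^k\tilde B(\tilde A^k\tilde B)^\top,\qquad P_n=(\tilde A^n)^\top W_n^\dagger\tilde A^n.$$
> At time $s\ge t$, set $n=\max\{N-1-(s-t),\,n_0\}$ and play $u_s\in\arg\min_{u\in U}\langle u,\tilde B^\top P_n\tilde Az_s\rangle$.

> **Algorithm 3: The randomized controller.** Set $T=256$ and repeat the following *epoch*.
> 1. Draw a chart from a fixed distribution that gives every chart positive probability. Draw independent integers $K,K'$, each equal to $k\ge1$ with probability $2^{-k}$. Compute a spanner for this chart from the whole history, and keep it up to date.
> 2. Play a fixed element of $U$ for $T$ steps.
> 3. Put $J=\frac14\log_2T$ and $H=T^{1/8}$. For each *level* $j=J,J-1,\dots,0$, repeat $2^j$ times: sample a model and run Probe with $N=T/4^j$. Sample around $\hat A_{\rm raw}$ at level $J$ and around $\hat A_H$ at the other levels.
> 4. Sample a model around $\hat A_H$. Run Steer with $N=KT$ and $n_0=\lceil T^{1/K'}\rceil$. End the epoch at the first time $s$, at least $KT$ steps after Steer starts, at which $\|y_s\|>T$.
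> 5. Replace $T$ by $256^KT$.

Step 3 takes at most $3T$ time steps. An epoch may last forever.

## 3 Related work

**Prediction in marginally stable systems.** Our starting point is [GLS+20], which introduced anomaly-free sequences and a volume doubling argument to analyze online least squares. Lemma B.1 adapts its use of recurrences for the powers $A^j$, and Lemma C.1 adapts its volume argument. Logarithmic prediction regret is obtained in [TP20] for Gaussian noise. Polylogarithmic regret is obtained in [PZ26] for bounded adversarial noise, given a model or a real spectrum. These works do not use feedback to restrain the state.

**Saturated control of known systems.** A stabilizable system with $\rho(A)\le1$ admits a bounded globally stabilizing feedback [Tee92, YSS97]. Low-and-high gain designs also reject certain classes of persistent disturbances [SLT96, WSGS12]. Steer belongs to this tradition. It combines a weighted Gramian, as in Korobov's controllability function [Kor79], with the min-max rule for disturbances entering through the input [Gut79].

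**Saturated control of unknown systems.** Classical adaptive results are global for stable plants or plants with one integrator, and local for unstable plants [AK95, CGM01]. The closest recent work is by Siriya et al. [SZNP23]. They prove high-probability stability bounds for an observed state under $\|A\|\le1$, i.i.d. sub-Gaussian noise, an excitation condition, and a saturation level that is large relative to the noise. Lei et al. [LSNP26] study learning-based predictive control with saturated inputs, also under sub-Gaussian noise. We know of no published guarantee against the best inputs in hindsight for this problem.

**Online and universal control.** Nonstochastic control of an unknown system usually starts from a stabilizing controller [HKS20]. Without one, the cost can be exponential in the dimension [CH21]. Competitive control compares with a clairvoyant, for known dynamics and unconstrained inputs [GH23]. Consistent model chasing handles adversarial disturbances through a robust control oracle [HLDY21]; see [Ho26] for an exact scalar result. Mårtensson's universal stabilizer [Mår85] searches deterministically through a countable family of controllers. Theorem 4.3 shows that no deterministic search achieves our guarantee. Random feedback was used for stochastic stabilization in [FTM18], and our sampling rule is in the spirit of linear Thompson sampling [AL17].

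## 4 Our results

### 4.1 Arbitrary disturbances

**Theorem 4.1 (Competing with hindsight).** *Let $\rho(A)\le1$ and $\gamma>0$. There are constants $c,\alpha>0$, depending only on $(A,B,C,U,\gamma)$, with the following property. Against any adversary, Algorithm 3 satisfies*
$$\|y_t\|\le\Xi_\gamma\,(M_t^*)^{49d^4}$$
*simultaneously for all $t\ge0$ and all $\gamma$-admissible comparators. Here $\Xi_\gamma$ is a random variable with $\mathbb P(\Xi_\gamma>R)\le cR^{-\alpha}$ for all $R\ge1$.*

*In particular, almost surely, if any admissible input sequence keeps the output bounded, then Algorithm 3 keeps it bounded.*

The algorithm does not depend on $\gamma$. The theorem assumes neither stabilizability nor detectability, and it allows Jordan blocks of any size. It also covers tracking, since a reference signal can be absorbed into $\eta_t$.

The theorem is sharp in the range of inputs allowed to the comparator, by Section 2.2. We make no such claim for the exponent $49d^4$, and the constants $c$ and $1/\alpha$ are very large.

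**Corollary 4.2.** *Let $U$ be the unit ball, let $(A,B)$ be stabilizable with $\rho(A)\le1$, and let $0<\gamma<1$. There is $\delta>0$ such that the following holds for every $x_0$. Suppose*
$$\xi_t=Bw_t+\xi_t',\qquad \|w_t\|\le1-\gamma,\qquad \|\xi_t'\|\le\delta,\qquad \sup_t\|\eta_t\|<\infty.$$
*Then Algorithm 3 keeps the output bounded almost surely. If i.i.d. centered Gaussian noise of any covariance is added to $\xi_t$ and $\eta_t$, then almost surely $\|y_t\|\le(\log t)^{O(1)}$ for all large $t$.*

### 4.2 Randomness and heavy tails are necessary

Identify $\mathbb R^2$ with $\mathbb C$ and let $U$ be the unit disk. Consider the repeated oscillator
$$y_{t+1}=2e^{i\omega}y_t-e^{2i\omega}y_{t-1}+u_t-w_t. \tag{2}$$
Its real state dimension is four, and its state is observed exactly. Only $\omega\in\mathbb R$ is unknown.

**Theorem 4.3 (Lower bound).** *For every $\alpha>0$ there are $\gamma,c>0$ and an initial state with the following property. For every controller there are a frequency $\omega$ and an adversary with $|w_t|\le1-\gamma$ such that*
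$$\mathbb P\Big(\sup_t|y_t|\ge R\Big)\ge cR^{-\alpha}\qquad\text{for all }R\ge1.$$
*If the controller is deterministic, its output is unbounded. On the other hand, an admissible comparator achieves $y_t^*=0$ for $t\ge1$, and a deterministic controller that knows $\omega$ keeps the output bounded.*

Thus Theorem 4.1 is false for deterministic controllers, and its power-law tail cannot be replaced by a faster decay. The margin $\gamma$ in our construction is tiny, and we have not optimized it.

### 4.3 Small disturbances and an observed state

Far from the saturation level, the same method is deterministic and has polynomial bounds.

**Definition 4.4.** For $\kappa\ge4$, the pair $(A,B)$ is *$(\kappa,r)$-regular* if:

- $\rho(A)\le1$, and $A=S\mathcal JS^{-1}$ for a Jordan matrix $\mathcal J$ with blocks of size at most $r$;
- $d$, $m$, $\|B\|$ and $\|S\|\|S^{-1}\|$ are at most $\kappa$;
- $\sum_{k<d}\|v^\top A^kB\|\ge\|v\|/\kappa$ for all $v$.

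**Theorem 4.5 (Polynomial settling time).** *For every $r$ there is $c=c(r)$ such that the following holds. Let $U$ be the unit ball, let $y_t=x_t$, let $(A,B)$ be $(\kappa,r)$-regular, and let $\|\xi_t\|\le\kappa^{-c}$. A deterministic controller that knows $\kappa$ and $r$ guarantees*
$$\|x_t\|\le\kappa^c\qquad\text{for all }t\ge\kappa^c(1+\|x_0\|).$$
*Its number of arithmetic operations per step is polynomial in $\kappa^c(1+\|x_0\|)$.*

Linear dependence on $\|x_0\|$ is necessary even when $A=B=I$ is known.

## 5 Outlines of main proofs

### 5.1 The comparator becomes a disturbance

Subtracting the comparator's trajectory removes $\xi$ and $\eta$. In a suitable chart, what remains is
$$x_{t+1}=Ax_t+B(u_t-u_t^*),\qquad z_t=x_t+\nu_t,\qquad \|\nu_t\|=O(M_t^*).$$
The learner now faces an opponent that pushes through the same channel and is slightly weaker. In any single direction, the learner can push harder.

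### 5.2 Steering with an anomaly-free model

Put $F_N(X)=\sum_{k<N}\|XA^k\|$. The powers of $A$ are anomaly-free in the sense that $\|XA^N\|=O(F_N(X)/N)$. A model $\tilde A$ inherits this property up to time $N$ once $F_N(\tilde A-A)$ is small, even if $\tilde A$ is unstable. It follows that $\|P_n\|=O(n^{-3})$. This lets Steer move the state through a sequence of ellipsoids despite the opponent and the measurement noise.

### 5.3 Probing via volume doubling

The data determine $(\tilde A-A)Z$ up to noise, so we want $F_N(Z^{-1})=O(1)$. A probe with an accurate model either certifies this bound or causes a swap, which doubles $|\det Z|$. Once level $j+1$ is certified, there is room for only $O(j+1)$ doublings at level $j$. That level contains $2^j$ probes.

### 5.4 Guessing the noise

The error $(\hat A_{\rm raw}-A)Z$ has only $d^2$ entries, and they are bounded when $M_t^*$ is bounded. A random perturbation therefore nearly cancels it with constant probability, however large the state is.

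When $M_t^*$ grows, we use $\hat A_H$. After averaging, the measurement noise contributes a commutator $EA-AE$ and a bounded remainder. The commutator amounts to a change of basis, so only the remainder has to be guessed.

### 5.5 Defeating a deterministic controller

System (2) describes a free particle in the plane, viewed from a frame rotating at an unknown rate. The adversary pushes the particle outward while keeping an interval of rates consistent with the observations. Once the particle is far away, different rates assign it very different velocities. The adversary commits to a small subinterval in which the particle is fast, and repeats at a larger scale.

## 6 Conclusion

To keep a marginally stable system bounded, a randomized learner needs only arbitrarily little more actuator range than a controller that knows both the system and the future. No deterministic learner has this property. The structure that makes prediction possible without identification also supplies the model accuracy needed for control. Appendix G lists some remaining questions.

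## A Impossibility of deterministic control (proof of Theorem 4.3)

Choose $Q\ge10^5$ with $Q^\alpha\ge2$, and put
$$b=1/100,\qquad \sigma=b/Q,\qquad v_0=\sigma/4,\qquad \gamma=v_0^2.$$
Let $\Delta_k=\Delta_0Q^{-k}$, where $\Delta_0$ is sufficiently small in terms of $Q$. Constants in $O(\cdot)$ depend only on $Q$. The frequency will be $\omega=\sum_{k\ge0}s_k\Delta_k$, with signs $s_k=\pm1$ chosen at the end of the proof. Let $\omega_k=\sum_{j<k}s_j\Delta_j$.

**Coordinates.** The adversary works in stages. In stage $k$, write $\Delta=\Delta_k$ and $\omega=\omega_k+\vartheta\Delta$, so that $|\vartheta|\le2$. Define
$$a_t=e^{-i\omega_kt}y_t,\qquad p_t=\Delta^2a_{t-1},\qquad q_t=\Delta(a_t-a_{t-1}),\qquad f_t=a_{t+1}-2a_t+a_{t-1},$$
and $\hat u_t=e^{-i\omega_k(t+1)}u_t$. Then
$$p_{t+1}=p_t+\Delta q_t,\qquad q_{t+1}=q_t+\Delta f_t.$$
The adversary prescribes $f_t$, and (2) then determines $w_t$. With $\epsilon=e^{i\vartheta\Delta}-1$,
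$$e^{-i\omega_k(t+1)}(u_t-w_t)=f_t-2(\epsilon/\Delta)q_t+(\epsilon/\Delta)^2p_t.$$
Hence, while $|p_t|,|q_t|\le1$,
$$|w_t|=|f_t-\hat u_t-2i\vartheta q_t-\vartheta^2p_t|+O(\Delta). \tag{3}$$
Our prescription of $f_t$ will not depend on $\vartheta$. Every stage starts with
$$|p|\le2\sigma/Q,\qquad \sigma/2\le|q|\le3\sigma. \tag{4}$$
For stage $0$, take $y_{-1}=0$ and $y_0=\sigma/\Delta_0$.

**First phase: nearly cancel the input.** For $\lceil40/(Q\Delta)\rceil$ steps, set $f=24\sigma\hat u$. Let $\tau\in[40/Q,41/Q]$ be $\Delta$ times this number of steps.

During the phase, $q$ moves by at most $24\sigma\tau\le\sigma/100$ in total. So $|q|\le4\sigma$ and $|p|\le\sigma$ throughout. By (3),
$$|w|\le1-24\sigma+16\sigma+4\sigma+O(\Delta)\le1-\gamma.$$
At the end of the phase, $|p/\tau-q|\le0.06\sigma$ and $|q|\ge0.49\sigma$. Therefore $|p|\ge\sigma/Q$, and the radial velocity $v=\operatorname{Re}(\bar pq)/|p|$ is at least $0.37\sigma\ge v_0$.

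**Second phase: push outward.** This phase runs while $\max\{|p|,|q|\}<b$. Write $\mathbf n=p/|p|$ and $q=(v+ih)\mathbf n$ with $v,h$ real. Set
$$\psi=\max_{|\vartheta'|\le2}\big(2\vartheta'h-\vartheta'^2|p|\big),\qquad f=\hat u+(1-2\gamma-16v^2-\psi)\mathbf n.$$
Note that $0\le\psi\le\min\{4b,\,h^2/|p|\}$.

Divide the expression inside the modulus in (3) by $\mathbf n$. Its real part lies in $[0,1-2\gamma-16v^2]$, and its imaginary part has modulus at most $4|v|$. Since
$$(1-2\gamma-16v^2)^2+16v^2\le(1-2\gamma)^2,$$
we again have $|w|\le1-\gamma$.

While $|p|\ge\sigma/Q$, Taylor's theorem gives
$$v_{t+1}=v_t+\Delta\Big(\frac{h_t^2}{|p_t|}+\operatorname{Re}(\bar{\mathbf n}_tf_t)\Big)+O(\Delta^2)\ge v_t-\Delta(3\gamma+16v_t^2).$$
Also $|p_{t+1}|\ge|p_t|+\Delta v_t$.

We claim that $v\ge v_0/2$ throughout the phase. Before a first violation, $|p|$ increases by at least $\Delta v_0/2$ per step, so at most $2b/(\Delta v_0)+1$ steps have passed. Consider the last earlier time with $v\ge v_0$. The next step loses $O(\Delta)$, and each later step loses at most $19\Delta v_0^2$. The total loss is at most $38bv_0+O(\Delta)<v_0/2$, so there is no violation.

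The phase therefore ends in finite time, with $b\le\max\{|p|,|q|\}\le b+O(\Delta)$. At that time
$$\max\{|y_t|,|y_{t-1}|\}\ge b/(2\Delta_k). \tag{5}$$

**Passing to the next stage.** Call a sign $s$ *favourable* if $|q-isp|\ge b$ at the end of the stage. By the parallelogram law, at least one sign is favourable. The coordinates of stage $k+1$ satisfy
$$|p'|=|p|/Q^2,\qquad |q'|=\big(|q-is_kp|+O(\Delta)\big)/Q.$$
If $s_k$ is favourable, (4) holds and the adversary continues. Otherwise it sets $w_t=0$ forever.

**Choosing the signs.** The law of the interaction through the end of stage $k$ depends only on $s_0,\dots,s_{k-1}$. Choose $s_k$ recursively so that it is favourable with probability at least $1/2$, conditional on stage $k$ being reached. This fixes a nonrandom $\omega$ for which stage $k$ is completed with probability at least $2^{-k}\ge Q^{-\alpha k}$. Now (5) gives the tail bound. For a deterministic controller every stage is completed, so the output is unbounded.

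Finally, changing the first two entries of $u^*=w$ cancels the initial state and gives $y_t^*=0$ for $t\ge1$. If $\omega$ is known, Lemma D.1 below applies with the exact model, $u^*=w$ and a large $\kappa$. It gives a deterministic controller with bounded output. ∎

## B Anomaly-freeness survives model error

Appendices B–D concern a process
$$x_{t+1}=Ax_t+B(u_t-u_t^*)+\xi_t,\qquad z_t=x_t+\nu_t. \tag{6}$$
We assume that $(A,B)$ is $(\kappa,r)$-regular, that $\|u_t\|,\|u_t^*\|\le\kappa$, and that $\|\xi_t\|\le\delta\le1$. Whenever Probe or Steer is running, we assume $u_t^*\in U_{1/\kappa}$. At those times,
$$\max_{u\in U}\langle g,u-u_t^*\rangle\ge\|g\|/\kappa\qquad\text{for every }g. \tag{7}$$
Regularity gives $\|A^k\|\le\kappa(k+1)^{r-1}$. All lemmas in these three appendices are deterministic.

**Notation.** We write $a\lesssim b$ if $a\le\kappa^cb$ for some $c$ depending only on $r$. A hypothesis $a\ll b$ means $a\le\kappa^{-c}b$ for a sufficiently large $c$ depending only on $r$. Within a proof, $a\ll1$ means that $a$ is as small as required once the exponents in the hypotheses are large enough.

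For a matrix $X$ with $d$ columns, set
$$F_N(X)=\sum_{k<N}\|XA^k\|,\qquad \tilde F_N(X)=\sum_{k<N}\|X\tilde A^k\|.$$

**Lemma B.1 (Anomaly-free powers).** *There are $1\le L\lesssim1$ and $c_0=c_0(r)$ such that, for all $X$ and $1\le N\le N'$:*

*(a) $\|XA^N\|\le LF_N(X)/N$.*

*(b) $F_{N'}(X)\le L(N'/N)^{c_0}F_N(X)$.*

*(c) If all eigenvalues of $A$ have modulus one, then $\|XA^{-j}\|\lesssim F_N(X)/N$ for $0\le j\le N$.*

*Proof.* Let $\Pi_i$ be the projection onto the $i$th Jordan block, with eigenvalue $\lambda_i$. Put $f_i(k)=\|XA^k\Pi_i\|$. Since the $\Pi_i$ sum to $I$ and have norm at most $\kappa$,
$$\|XA^k\|\le\sum_if_i(k)\le d\kappa\|XA^k\|.$$
It thus suffices to prove (a) and (b) for each $f_i$.

For every $j\ge1$ we have $(A^j-\lambda_i^jI)^r\Pi_i=0$. Hence
$$f_i(n)\le\sum_{l=1}^r\binom rlf_i(n-lj)\qquad(1\le j\le n/r).$$
Averaging over $j$ gives $f_i(n)\le(c_0/n)\sum_{k<n}f_i(k)$ for $n\ge r$, with $c_0=r2^{r+1}$. For $1\le n<r$, use $f_i(n)\le\|A\|f_i(n-1)$. This proves (a).

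Adding $f_i(n)$ multiplies the partial sum by at most $(1+1/n)^{c_0}$ when $n\ge r$, and by at most $1+\|A\|$ when $n<r$. This proves (b).

Under the hypothesis of (c), the same argument applies to $A^{-1}$. Apply its versions of (a) and (b) to $XA^{N-1}$, at the exponent $N-1+j$. This proves (c) for $j\ge1$. For $j=0$, use $\|X\|\le\|XA^{-1}\|\|A\|$. ∎

**Lemma B.2 (Trajectory bound).** *If $\|x_{t_0}\|\le\kappa T$ and $1\le N\le T\le s-t_0\le T'$, then*
$$\|Xx_s\|\lesssim(T'/N)^{c_0}F_N(X).$$

*Proof.* Put $k=s-t_0$. Unrolling (6) gives $\|Xx_s\|\lesssim T\|XA^k\|+F_k(X)$. Apply Lemma B.1(a) and then (b). ∎

We will repeatedly use the identity
$$\tilde A^n-A^n=\sum_{j<n}\tilde A^j(\tilde A-A)A^{n-1-j}. \tag{8}$$
Multiplying by $X$ and summing over $n<N$ gives
$$F_N(X)\le\tilde F_N(X)\big(1+F_N(\tilde A-A)\big). \tag{9}$$

**Lemma B.3 (Perturbed models).**

*(a) If $F_N(\tilde A-A)\le1/5$, then for all $X$ and $1\le n\le N$,*
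$$\|\tilde A^n\|\le2\kappa(n+1)^{r-1},\qquad \|X\tilde A^n\|\le\frac{4L}n\tilde F_n(X).$$

*(b) If $\|\tilde A-A\|+\|\tilde B-B\|\ll1$ and $N\ge d$, then for all $v$,*
$$\tilde F_N(v^\top)\lesssim\sum_{k<N}\|v^\top\tilde A^k\tilde B\|.$$

*Proof.* (a) The first bound follows from (8) by induction. For the second, put $\epsilon_k=\|(\tilde A-A)A^k\|$. Lemma B.1(a) gives $\epsilon_k\le2L/(5(k+1))$ for $k<N$. By (8), (9) and Lemma B.1(a),
$$\|X\tilde A^n\|\le\frac{6L}{5n}\tilde F_n(X)+\sum_{j<n}\|X\tilde A^j\|\epsilon_{n-1-j}.$$
The terms with $j\le n/2$ contribute at most $\frac{4L}{5n}\tilde F_n(X)$. For $n/2<j<n$, induction gives $\|X\tilde A^j\|\le\frac{8L}n\tilde F_n(X)$, so these terms contribute at most $\frac{8L}{5n}\tilde F_n(X)$. The total is at most $\frac{4L}n\tilde F_n(X)$.

(b) We have $F_d(\tilde A-A)\le\kappa d^r\|\tilde A-A\|\ll1$. By (a) and (8), $\|\tilde A^k\|\lesssim1$ and $\|\tilde A^k\tilde B-A^kB\|\ll1$ for $k\le d$. Regularity then gives
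$$\|v\|\le2\kappa\sum_{k<d}\|v^\top\tilde A^k\tilde B\|\qquad\text{for all }v.$$
Apply this to the rows $v^\top\tilde A^j$ for $j\le N-d$ and sum. Each of the remaining $d-1$ terms of $\tilde F_N(v^\top)$ is $\lesssim\|v^\top\tilde A^{N-d}\|$. ∎

Given a model $(\tilde A,\tilde B)$, we rewrite (6) as
$$x_{s+1}=\tilde Ax_s+\tilde B(u_s-u_s^*)+e_s,\qquad e_s=(A-\tilde A)x_s+(B-\tilde B)(u_s-u_s^*)+\xi_s. \tag{10}$$

## C Probing via volume doubling

By Cramer's rule, each swap more than doubles $|\det Z|$, so each update of the spanner terminates. Afterwards every candidate $w$ satisfies $\|Z^{-1}w\|_\infty\le2$. In particular $\|Z^{-1}\|\le2d$. A later spanner $Z'$ satisfies $\|Z'^{-1}Z\|\le2d$, and hence
$$F_N(Z'^{-1})\le2d\,F_N(Z^{-1}). \tag{11}$$

**Lemma C.1 (Few swaps).** *Let $\|x_{t_0}\|\le\kappa T$. Consider a time interval inside $[t_0+T,\,t_0+\kappa T]$ on which $\|\nu_s\|\le M$, and let $Z$ be the spanner at its start. For any $1\le N\le T$, the number of swaps caused by the observations in the interval is*
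$$\lesssim\log\big(2+M\|Z^{-1}\|+F_N(Z^{-1})\big)+\log(T/N).$$

*Proof.* Let $Z'$ be the final spanner. Each of its columns is an old candidate or a new observation. By Lemma B.2, every column of $Z^{-1}Z'$ has norm
$$\lesssim1+M\|Z^{-1}\|+(T/N)^{c_0}F_N(Z^{-1}).$$
The number of swaps is at most $\log_2|\det(Z^{-1}Z')|$. Apply Hadamard's inequality. ∎

**Lemma C.2 (A probe causes a swap or certifies the spanner).** *Run Probe$(Z,\tilde A,\tilde B,N)$ from time $t$ with the current spanner. Suppose $\|\nu_s\|\le M$ for $t\le s\le t+N$, where $M\ge1$. Put $\Gamma=1+M^r\|Z^{-1}\|$, and assume*
$$\Gamma\|(\tilde A-A)Z\|+\|\tilde B-B\|+\delta\ll1,\qquad M\ll N.$$
*If $z_t,\dots,z_{t+N}$ cause no swap, then $F_N(Z^{-1})\lesssim\Gamma$.*

*Proof.* Since there is no swap, $\|Z^{-1}x_s\|\le2\sqrt d+M\|Z^{-1}\|\lesssim\Gamma$ for $t\le s\le t+N$. The errors in (10) therefore have norm at most some $\bar e\ll1$. By (7) and the choice of sign of $v$,
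$$v^\top x_{t+N}\ge h(v)/\kappa-M\|v^\top\tilde A^N\|-\bar e\,\tilde F_N(v^\top). \tag{12}$$
We have $\|\tilde A-A\|\le\Gamma\|(\tilde A-A)Z\|\ll1$, so Lemma B.3(b) gives $\tilde F_N(v^\top)\lesssim h(v)$. The last term of (12) is thus at most $h(v)/(4\kappa)$.

For the middle term, take $n=\lceil\kappa^cM\rceil\le N$ with a large fixed $c=c(r)$. Then
$$F_n(\tilde A-A)\le\kappa n^r\|\tilde A-A\|\lesssim\Gamma\|(\tilde A-A)Z\|\ll1.$$
Lemma B.3(a), applied to $X=v^\top\tilde A^{N-n}$, gives
$$M\|v^\top\tilde A^N\|\le\frac{4LM}n\tilde F_N(v^\top)\le\frac{h(v)}{4\kappa}.$$

Now (12) yields $h(v)\le2\kappa\,v^\top x_{t+N}\lesssim\Gamma$. Since $v$ maximizes $h$ among the rows of $Z^{-1}$, Lemma B.3(b) gives $\tilde F_N(Z^{-1})\lesssim\Gamma$. Finally, by (9),
$$F_N(Z^{-1})\le\tilde F_N(Z^{-1})+\tilde F_N(Z^{-1})\,\|(\tilde A-A)Z\|\,F_N(Z^{-1}).$$
The coefficient of $F_N(Z^{-1})$ on the right is at most $1/2$, which completes the proof. ∎

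## D Steering with an approximate model

**Lemma D.1.** *Suppose $\|x_{t_0}\|\le\kappa T$ and $T\le t-t_0\le\kappa T$. Run Steer$(\tilde A,\tilde B,KT,n_0)$ from time $t$, where $1\ll K$ and $1\le M\ll n_0\le T$. Assume*
$$K^{c_0}F_T(\tilde A-A)+n_0^r\|\tilde A-A\|+\|\tilde B-B\|+\delta\ll1.$$
*Let $s\ge t+KT$. If Steer runs throughout $[t,s)$ and $\|\nu_{s'}\|\le M$ for all $s'$ in that interval, then $\|x_s\|\lesssim n_0^r$.*

*Proof.* Put $N=KT$ and $b=2\kappa\ge\|\tilde B\|$. Write $\|x\|_P^2=x^\top Px$. Lemma B.1(b) gives $F_N(\tilde A-A)\le1/5$.

**Bounding $P_n$.** Let $2d\le n\le2N$ and $h=\lfloor n/2\rfloor$. Lemma B.3(b) shows that $W_n$ is invertible. By Lemma B.3(a), Lemma B.3(b) and Cauchy–Schwarz, in that order,
$$\|v^\top\tilde A^n\|\le\frac{4L}h\tilde F_h(v^\top\tilde A^{n-h})\lesssim\frac1h\sum_{k=n-h}^{n-1}\|v^\top\tilde A^k\tilde B\|\lesssim n^{-3/2}\|v\|_{W_n}.$$
So there is $1\le\ell\lesssim1$ with
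$$\|P_n\|\le\ell/n^3,\qquad W_{n+1}\preceq(1+4b^2\ell/n)W_n. \tag{13}$$
Define
$$a=\frac1{(8\kappa b)^2\ell},\qquad \mathcal E_n=\{x:\|x\|_{P_n}^2\le a/n\}.$$
Comparing the sums term by term gives $W_{n+1}\succeq(1+1/n)^2\tilde AW_n\tilde A^\top$. Hence $P_{n+1}\preceq(1+1/n)^{-2}P_n$, and
$$\mathcal E_n\subseteq\mathcal E_{n+1}. \tag{14}$$

**The initial state lies in $\mathcal E_N$.** Let $0\le j\le\kappa T$. Since $K\gg1$, (13) gives $W_{N+j}\preceq2W_N$ and therefore
$$\|W_N^{-1/2}\tilde A^{N+j}\|\le\sqrt{2\ell}\,N^{-3/2}.$$
By (8), $\|W_N^{-1/2}\tilde A^NA^j\|\le\frac65\sqrt{2\ell}\,N^{-3/2}$. Unrolling (6) from $t_0$ writes $x_t=\sum_{j\le\kappa T}A^jv_j$ with $\sum_j\|v_j\|\lesssim T$. Thus $\|x_t\|_{P_N}^2\lesssim1/(K^2N)$, and $x_t\in\mathcal E_N$.

**One step.** Suppose Steer uses the index $n\ge n_0$ at a state $x\in\mathcal E_{n+1}$, with $\|\nu\|\le M$ and $\|e\|\le a/4$. We show that the next state $x^+$ lies in $\mathcal E_n$.

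By (13), $W_{n+1}\preceq2W_n$, so $\|\tilde Ax\|_{P_n}^2\le2a/n$. Consequently
$$\|P_n\tilde Ax\|\le\frac{\sqrt{2a\ell}}{n^2}\le\frac1{4\kappa bn^2}.$$
Put $g=\tilde B^\top P_n\tilde Ax$, so that $(n+1)^2\|g\|\le1/\kappa$. The Woodbury identity gives $(W+DD^\top)^{-1}\succeq W^{-1}-W^{-1}DD^\top W^{-1}$. With $W=W_n$ and $D=(n+1)\tilde A^n\tilde B$, this yields
$$\|\tilde Ax\|_{P_n}^2\le\|x\|_{P_{n+1}}^2+(n+1)^2\|g\|^2\le\frac a{n+1}+\frac{\|g\|}\kappa.$$

Steer minimizes the inner product of $u$ with $g+\tilde B^\top P_n\tilde A\nu$, and the second summand has norm $\lesssim M/n^3$. By (7), the net input $w=u-u^*$ satisfies $\langle g,w\rangle\le-\|g\|/\kappa+\kappa^cM/n^3$ for some $c=c(r)$. Therefore, for some $c'=c'(r)$,
$$\begin{aligned}\|x^+\|_{P_n}^2&=\|\tilde Ax\|_{P_n}^2+2\langle g,w\rangle+2\langle e,P_n\tilde Ax\rangle+\|\tilde Bw+e\|_{P_n}^2\\&\le\frac a{n+1}+\frac{\|e\|}{n^2}+\frac{\kappa^{c'}M}{n^3}\le\frac a{n+1}+\frac a{2n^2}\le\frac an.\end{aligned}$$
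Here we used $M\ll n_0\le n$.

**Induction over time.** For $t\le s<t+N$, Lemma B.2 gives $\|(\tilde A-A)x_s\|\lesssim K^{c_0}F_T(\tilde A-A)$. So $\|e_s\|\le a/4$ at these times. The state therefore reaches $\mathcal E_{n_0}$ at time $t+N-n_0$. By (14), it stays there as long as the errors remain at most $a/4$.

Let $s\ge t+N$, and suppose all errors in $[t,s)$ are at most $a/4$. Then $x_{s-n_0}\in\mathcal E_{n_0}$. Lemma B.3(a) gives $\|W_{n_0}\|\lesssim n_0^{2r+1}$, so
$$\|\tilde A^{n_0}x_{s-n_0}\|^2\le\|W_{n_0}\|\,a/n_0\lesssim n_0^{2r}.$$
Unrolling (10) for $n_0$ steps now gives $\|x_s\|\lesssim n_0^r$. Since $n_0^r\|\tilde A-A\|\ll1$, we get $\|e_s\|\le a/4$, which closes the induction. ∎

## E Proof of Theorem 4.5 (observed state, small disturbances)

Here (6) holds with $u^*=0$ and $\nu=0$. We take $M=1$ and choose the disturbance bound $\delta$ last.

### E.1 A coarse model

We use Lemma G.1 of [GLS+20] in the following form. *A monic polynomial of degree $d$ with all roots in the closed unit disk has a monic multiple of degree at most $n=O(d^2\log(2d))$ whose coefficients have absolute sum $O(n)$.*

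Apply this to the characteristic polynomial of $A^{d+1}$. Taking real parts and multiplying by a power of the variable gives a real monic polynomial $q(z)=\sum_lq_lz^l$ of degree exactly $n$, with $q(A^{d+1})=0$. The controller needs only $n$.

For each standard basis vector $\mathbf e_i\in\mathbb R^m$, play $n(d+1)$ zeros, then $\mathbf e_i$, then $d$ zeros. Let $\tau$ be the time of the impulse. For $0\le k\le d$, consider
$$\sum_{l=0}^nq_{n-l}\,\big(x_{\tau+k-l(d+1)},\;u_{\tau+k-l(d+1)}\big).$$
The free response from time $\tau-n(d+1)$ cancels, because $q(A^{d+1})=0$. The impulse affects only the term $l=0$. Up to an error $\lesssim\delta$, the sum is therefore $(0,\mathbf e_i)$ for $k=0$ and $(A^{k-1}B\mathbf e_i,0)$ for $k\ge1$.

By regularity, every unit vector in $\mathbb R^{d+m}$ has an inner product of modulus $\gtrsim1$ with one of these vectors. For $\delta\ll1$, the same is then true with one of the observed pairs $(x_s,u_s)$. So the matrix of these pairs has least singular value $\gtrsim1$. The experiment lasts $\lesssim1$ steps, so least squares returns $(A^\circ,B^\circ)$ with
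$$\|A^\circ-A\|+\|B^\circ-B\|\lesssim\delta,$$
regardless of $x_0$.

### E.2 Finishing the proof

Choose a power $T$ of $256$ with $1+\|x_0\|\ll T\lesssim1+\|x_0\|$. After the experiment, play zero until time $T$. Then run the probing schedule in step 3 of Algorithm 3, with $z_t=x_t$.

In place of a sampled model, use $\tilde B=B^\circ$ and $\tilde A=YZ^{-1}$. Here $Y$ is obtained from $Z$ by replacing each observation $x_s$ with $x_{s+1}$ and each basis vector $\mathbf e$ with $A^\circ\mathbf e$. Then $\|(\tilde A-A)Z\|\lesssim\delta$ at all times, so Lemma C.2 applies to every probe, with $\Gamma\lesssim1$.

Take $t_0=0$. By Lemma C.1 with $N=1$, level $J$ has $\lesssim\log T$ swaps, which is fewer than its $T^{1/4}$ probes. Some probe therefore causes no swap. By Lemma C.2 and (11), all later spanners satisfy $F_{T/4^J}(Z^{-1})\lesssim1$.

If this bound holds at scale $T/4^{j+1}$, Lemma C.1 allows $\lesssim j+1$ swaps at level $j$. This is fewer than $2^j$ for all $j\ge j_0$, where $2^{j_0}\lesssim1$. So the bound holds at scale $T/4^j$, with the same constant from Lemma C.2. Descending to $j_0$ and applying Lemma B.1(b) gives $F_T(Z^{-1})\lesssim1$.

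The final model thus satisfies
$$F_T(\tilde A-A)\le\|(\tilde A-A)Z\|\,F_T(Z^{-1})\lesssim\delta.$$
Run Steer with this model, taking $K=n_0=\lceil\kappa^{c'}\rceil$ for a large fixed $c'=c'(r)$. For $\delta\ll1$, Lemma D.1 gives $\|x_s\|\lesssim1$ for all $s\ge(K+4)T$.

The computation consists of polynomially many swaps and of linear algebra with matrix powers up to $KT$. This gives the operation count. ∎

## F Proof of Theorem 4.1 (partial observation, arbitrary disturbances)

Fix the plant and $\gamma$. In this appendix, constants depend only on the plant, $U$ and $\gamma$. They do not depend on the adversary, the comparator or the epoch.

### F.1 Reduction to a noisy observation of the state

Split the plant into its strictly stable part and its part with eigenvalues on the unit circle. The first has a summable impulse response. From now on, $(A,B,C)$ denotes a minimal realization of the second, and $d$ denotes its order, which is at most the original order. If $d=0$, then $y_t-y_t^*=O(1)$ and the theorem is immediate. Assume $d\ge1$.

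Given a $\gamma$-admissible comparator, set $x_t=0$ for $t\le0$ and
$$x_{t+1}=Ax_t+B(u_t-u_t^*)\qquad(t\ge0).$$
By linearity, $y_t=y_t^*+Cx_t+O(1)$.

By observability, the rows of $C,CA^{-1},\dots,CA^{-(d-1)}$ contain a basis. The corresponding coordinates and lags define a chart, which we call the *true chart*. Use these rows as the coordinates of $x$. Since $x_{t-j}=A^{-j}x_t+O(1)$ for $j<d$, the true chart gives $z_t=x_t+\nu_t$, with
$$\|\nu_s\|,\ \|y_s-Cx_s\|\le\mu_t\quad\text{for all }s\le t,$$
where $\mu_t\ge1$ is a constant multiple of $M_t^*$.

This is (6) with $\delta=0$, $r=d$ and a sufficiently large constant $\kappa\ge d+4$. In an epoch with $T\ge1/\gamma$, all probing and steering take place after time $1/\gamma$, so (7) holds. Note that $x$ and $\nu$ depend on the comparator, while $A$, $B$ and $z$ do not.

Let $t_k$ be the start of epoch $k\ge1$, let $T_k$ be its value of $T$, and write $T_{k+1}=256^{K_k}T_k$.

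**Lemma F.1.** *If $t_k\le t\le t_{k+1}$, there is $t_0\le t$ with $t-t_0\le dT_{k+1}$ and $\|x_{t_0}\|\le dT_{k+1}+\mu_t$. Consequently $\|y_t\|=O(\mu_tT_{k+1}^d)$.*

*Proof.* Use induction on $k$, starting from $t_0=0$ at time $t_1=0$. The test $\|y_s\|>T_k$ begins at a time $t'\le t_k+(K_k+4)T_k$.

If $t\ge t'+d$, the previous $d$ outputs have norm at most $T_k$. Then $\|z_{t-1}\|\le dT_k$, and we take $t_0=t-1$. Otherwise we keep the $t_0$ used at time $t_k$, since
$$t-t_0\le dT_k+(K_k+4)T_k+d\le dT_{k+1}.$$
The output bound follows by unrolling from $t_0$ and using $\|A^j\|=O((j+1)^{d-1})$. ∎

### F.2 Averaging turns measurement noise into a change of basis

Write $A_E=(I+E)A(I+E)^{-1}$. The next lemma is a deterministic relative of superconsistency in cointegrated regression [Sto87].

**Lemma F.2.** *Let $Z$ be the spanner at time $t$, and suppose $\|\nu_s\|\le M$ for all $s\le t$, where $1\le M\le H$. Put $\beta=\max_{0\le j\le H}\|Z^{-1}A^{-j}\|$. If $\beta H^2$ is at most a sufficiently small constant, then there is a matrix $E$ with*
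$$\|EZ\|=O(M),\qquad \|Z^{-1}\|\|EZ\|\le1/3,\qquad \|(\hat A_H-A_E)Z\|=O(1).$$

*Proof.* Since $\|Z^{-1}\|\le\beta<1$, no column of $Z$ is a basis vector. So $Z_0=Z$. For $0\le j\le H$, write $Z_j=X_j+V_j$, where $X_j$ holds the states and $V_j$ the measurement errors. Then $\|V_j\|=O(M)$, and $X_{j-1}=AX_j+\Omega_j$ with $\|\Omega_j\|=O(1)$.

Unrolling backwards gives
$$Z^{-1}Z_j=Z^{-1}A^{-j}Z+O(\beta H).$$
The left side has norm at most $2d$, because the columns of $Z_j$ are candidates or zero. Hence $Z^{-1}A^{-j}Z$ has norm at most $3d$. Its determinant is $\pm1$, so its inverse has norm at most $(3d)^{d-1}$. Since $\beta H$ is small, $Z_j$ is invertible, and
$$\|Z_j^{-1}Z\|=O(1),\qquad \|Z^{-1}AZ\|=O(1).$$

Write $[X]=\|XZ\|$. Then $\|X\|\le\beta[X]$, $[XY]\le\|X\|[Y]$ and $[XA]=O([X])$. Put $A^{(j)}=Z_{j-1}Z_j^{-1}$ and $E_j=V_jZ_j^{-1}$, so that $[E_j]=O(M)$. The identity
$$Z_{j-1}-AZ_j=\Omega_j+V_{j-1}-AV_j$$
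shows that $[A^{(j)}-A]=O(M)$. It also gives
$$A^{(j)}-A=E_{j-1}A-AE_j+R_j,\qquad R_j=\Omega_jZ_j^{-1}+E_{j-1}(A^{(j)}-A),$$
where $[R_j]=O(1+\beta M^2)=O(1)$.

Let $E=\frac1H\sum_{j=1}^HE_j$. Then $[E]=O(M)$ and $\beta[E]\le1/3$. Averaging over $j$ gives
$$\hat A_H-A=EA-AE+\frac1H(E_0-E_H)A+\frac1H\sum_{j=1}^HR_j.$$
Since $M\le H$, we obtain $[\hat A_H-A-(EA-AE)]=O(1)$. Finally,
$$A_E-A-(EA-AE)=-(EA-AE)(I+E)^{-1}E,$$
and the right side has $[\,\cdot\,]$-norm $O(\beta M^2)=O(1)$. ∎

### F.3 Good epochs

Put $\theta=1/(24d^3)$. In an epoch with scale $T$, let $M=T^\theta$.

**Lemma F.3.** *There are constants $T_\star$ and $p_\star>0$, and a comparator-independent notion of a good epoch, with the following properties. Goodness is decided by the time Steer starts.*

*(a) An epoch with $T\ge T_\star$ is good with probability at least $p_\star$, conditional on the history before it. No other epoch is good.*

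*(b) If a good epoch ends at time $t^+$, then $\mu_{t^+}>M$ for every $\gamma$-admissible comparator.*

*Proof.* Consider an epoch that uses the true chart, and let $c_1$ be a large constant.

**Distortions.** Call $E$ a *distortion* for the current spanner $Z$ if $\|EZ\|\le c_1M$ and $\|Z^{-1}\|\|EZ\|\le1/3$. Then $\|E\|\le1/3$ and $\|Z^{-1}EZ\|\le1/3$.

The process $(I+E)x_s$ satisfies (6) for the $(2\kappa,d)$-regular pair $(A_E,(I+E)B)$, with the same observations and with measurement error $\nu_s-Ex_s$. We call it the *distorted system*. Because $Z^{-1}(I+E)=(I+Z^{-1}EZ)Z^{-1}$, the values of $F_N(Z^{-1})$ for $A$ and $A_E$ agree within a factor of $2$. Define
$$D(X)=\min_{E\text{ a distortion}}\|(X-A_E)Z\|.$$

**Lucky samples.** A model sampled at level $J$ is *$\varepsilon$-accurate* if
$$\|(\tilde A-A)Z\|\le\varepsilon M^{-d},\qquad \|\tilde B-B\|\le\varepsilon.$$
It is *void* if $\|(\hat A_{\rm raw}-A)Z\|>c_1M$. A later model is *$\varepsilon$-accurate* if $D(\tilde A)\le\varepsilon$ and $\|\tilde B-B\|\le\varepsilon$. It is *void* if $D(\hat A_H)>c_1$.

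A model is *$\varepsilon$-lucky* if it is $\varepsilon$-accurate or void. These notions involve only the plant, the observed history and the fresh draw. They do not involve the comparator.

The Cauchy density is $\Omega(R^{-2})$ on $[-R,R]$ for $R\ge1$. So, conditional on the past, a model at level $J$ is $\varepsilon$-lucky with probability
$$\Omega_\varepsilon\big(M^{-(d+2)d^2}\big)\ge\Omega_\varepsilon(T^{-1/8}).$$
A later model is $\varepsilon$-lucky with probability at least a constant $p(\varepsilon)>0$.

We will choose constants $\varepsilon,j_0,K_\star,\varepsilon',T_\star$, in that order. Call an epoch with $T\ge T_\star$ *good* if:

- it draws the true chart, $K=K_\star$ and $K'=2d$;
- level $J$ has at least $T^{1/16}$ models that are $\varepsilon$-lucky;
- each level $j$ with $j_0\le j<J$ has at least $p(\varepsilon)2^{j-1}$ such models;
- the steering model is $\varepsilon'$-lucky.

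**Proof of (a).** Suppose each of $n$ events has conditional probability at least $p$ given the past. Then fewer than $pn/2$ of them occur with probability at most $e^{-pn/8}$. Level $J$ has $T^{1/4}$ probes, and $\sum_{j\ge j_0}e^{-p(\varepsilon)2^j/8}\le1/4$ for large $j_0$. So, for large $T_\star$, the second and third conditions hold with probability at least $1/2$ given the first. The first and fourth conditions each have conditional probability at least a positive constant.

**Proof of (b).** Suppose the epoch is good and ends at time $t^+$, and that $\mu_{t^+}\le M$ for some comparator. By Lemma F.1, there is $t_0$ with $\|x_{t_0}\|\le\kappa T$ such that all probes, and the start of Steer, lie in $[t_0+T,\,t_0+\kappa T]$.

*Level $J$.* Each column of $(\hat A_{\rm raw}-A)Z$ is either $z_{s+1}-Az_s=O(M)$ or $-A\mathbf e=O(1)$ for a basis vector $\mathbf e$. So no model is void. By Lemma C.1 with $N=1$, this level has $O(\log T)<T^{1/16}$ swaps. Some accurate probe therefore causes no swap.

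For small $\varepsilon$, Lemma C.2 applies to this probe with $\Gamma=O(M^d)$. By (11), all later spanners of the epoch satisfy $F_{\sqrt T}(Z^{-1})=O(M^d)$. Lemma B.1(c) then gives
$$\beta=O(M^dT^{-1/2})\le T^{-1/3}. \tag{15}$$
Since $M\le H=T^{1/8}$, Lemma F.2 applies to every later sample. Hence none of them is void.

*The remaining levels.* Consider an accurate probe at a level $j<J$ that causes no swap. Let $E$ be a distortion attaining $D(\tilde A)$. During the probe $\|Z^{-1}x_s\|=O(1)$, so the distorted system has measurement error $O(M)$. By (15), its value of $\Gamma$ is at most $2$, and $\|EB\|\le\varepsilon$, once $T_\star$ is large.

Apply Lemma C.2 to the distorted system, and then (11). All later spanners of the epoch satisfy
$$F_{T/4^j}(Z^{-1})\le c_2, \tag{16}$$
where $c_2$ does not depend on $j$ or $j_0$.

By Lemma C.1, level $J-1$ has $O(\log T)=O(J)$ swaps. A level $j<J-1$ has $O(j+1)$ swaps, provided (16) holds for $j+1$. Choose $j_0$ so that $p(\varepsilon)2^{j-1}$ exceeds these bounds for all $j\ge j_0$. By downward induction, each level $j\ge j_0$ contains an accurate probe that causes no swap. So (16) holds for $j_0$. By Lemma B.1(b) and (c), the spanner at the start of Steer satisfies
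$$F_T(Z^{-1})=O(1),\qquad \|Z^{-1}\|=O(1/T). \tag{17}$$

*Steering.* Let $t$ be the time at which Steer starts, and let $E$ be a distortion attaining $D(\tilde A)\le\varepsilon'$. We apply Lemma D.1 to the distorted system.

Choose $K_\star$ as large as that lemma requires. By (17), the distorted system has $F_T(\tilde A-A_E)=O(\varepsilon')$, which is small enough for a suitable $\varepsilon'$. Since $n_0=\lceil T^{1/(2d)}\rceil$, we have
$$n_0^d\|\tilde A-A_E\|=O(T^{-1/2}),\qquad M/n_0\to0\quad\text{as }T\to\infty.$$
Also $\|EB\|=O(M/T)$. For $t\le s<t+K_\star T$, Lemma B.2 and (17) give $\|Z^{-1}x_s\|=O(1)$. So the measurement error $\nu_s-Ex_s$ is $O(M)$ at these times.

For large $T_\star$, Lemma D.1 now gives $\|x_s\|=O(\sqrt T)$ at $s=t+K_\star T$. Whenever this bound holds, (17) gives $\|Z^{-1}x_s\|\le1$, so the measurement error at time $s$ is at most $(1+c_1)M$. The lemma then gives the same bound at time $s+1$. By induction it holds at time $t^+$. Thus
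$$\|y_{t^+}\|\le O(\sqrt T)+M\le T,$$
which contradicts the rule for ending an epoch. ∎

### F.4 Finishing the proof

Set $T_0=1$ and $K_0=1$. For each epoch $k$ that starts, let $g(k)$ be the last good epoch before $k$, or $0$ if there is none. Define
$$\Xi=\sup_kT_{k+1}/T_{g(k)}^2.$$
This variable does not depend on the comparator.

Let $t$ lie in epoch $k$. Lemma F.3(b) gives $T_{g(k)}\le\mu_t^{1/\theta}$. By Lemma F.1,
$$\|y_t\|=O(\mu_tT_{k+1}^d)=O\big(\Xi^d\mu_t^{1+2d/\theta}\big)=O\big(\Xi^d(M_t^*)^{49d^4}\big).$$

It remains to bound the tail of $\Xi$. We may regard $K_1,K_2,\dots$ as an i.i.d. sequence that is revealed one epoch at a time. Suppose $\Xi>256^n$. Since $T_g\ge256^g$, there are $g<k$ such that epochs $g+1,\dots,k-1$ all start and are not good, and
$$K_g+\dots+K_k>n+g.$$
Fix $g$ and put $l=n+g$. There are two cases.

- If $k-g>l/8$, then at least $l/8-1$ consecutive epochs after $g$ are not good. Only $O(1)$ epochs have $T<T_\star$, so this has probability at most $(1-p_\star)^{l/8-O(1)}$.
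- Otherwise $K_g+\dots+K_{g+\lfloor l/8\rfloor}>l$. Since $\mathbb E(3/2)^K=3$, this has probability at most $3^{l/8+1}(2/3)^l$.

Both bounds decay exponentially in $l$. Summing over $g\ge0$ gives $\mathbb P(\Xi>256^n)=O(e^{-\alpha'n})$ for some $\alpha'>0$. Taking $\Xi_\gamma$ to be a constant multiple of $\Xi^d$ proves the inequality and the tail bound.

Every admissible sequence is $(1/n)$-admissible for large $n$. Almost surely all the variables $\Xi_{1/n}$ are finite, which gives the last assertion of the theorem. ∎

### F.5 Proof of Corollary 4.2

Here $A,B,C$ are again the matrices of the original plant. Choose $\Phi$ with $\rho(A+B\Phi)<1$, and let
$$\bar x_{t+1}=(A+B\Phi)\bar x_t+\xi_t',\qquad \bar x_0=x_0.$$
For small $\delta$, eventually $\|\Phi\bar x_t\|\le\gamma/3$. The comparator $u_t^*=-w_t+\Phi\bar x_t$ is then admissible, and its state $\bar x_t$ is bounded. Theorem 4.1 gives the first claim.

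Now add Gaussian process noise $g_t$. Let $\hat x_{t+1}=(A+B\Phi)\hat x_t+g_t$ with $\hat x_0=0$, and put $\hat u=\Phi\hat x$. Adding $\hat u$ to the comparator would give the state $\bar x+\hat x$, but it would violate the input limits. We add only its resonant part.

Let $\zeta$ be the backward shift. For an integer $b\ge1$, define the real filter
$$\Psi(\zeta)=\prod_\lambda\Big(1-\frac1b\sum_{k=1}^b(\lambda\zeta)^k\Big),$$
where $\lambda$ ranges over the eigenvalues of $A$ on the unit circle, with multiplicity. The coefficients of $\Psi$ have $\ell_1$ norm at most $2^d$, and those of $1-\Psi$ have $\ell_2$ norm at most $2^db^{-1/2}$.

Each factor vanishes at $1/\lambda$. So $\Psi$ cancels the unit-circle part of the plant's impulse response after $db$ steps. The impulse response of the plant composed with $\Psi$ therefore has $\ell_1$ norm $O(b^d)$.

For a horizon $t$, take $b=\lceil\log^2t\rceil$ and add $(1-\Psi)\hat u$ to the comparator at times up to $t$. Since $\hat u$ is a summable filter of $g$, the added inputs are Gaussian with variance $O(1/b)$. By the Borel–Cantelli lemma, almost surely for all large $t$:

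- the added inputs all have norm at most $\gamma/3$;
- $\hat x_s$ and the Gaussian sensor noise have norm at most $\log t$ for all $s\le t$.

The resulting comparators are $\gamma'$-admissible for a common $\gamma'>0$. Up to time $t$, their outputs differ from $C(\bar x_s+\hat x_s)+\eta_s$ by the plant's response to $-\Psi\hat u$. Hence $M_t^*=O(b^d\log t)$, and Theorem 4.1 gives the second claim. ∎

## G Open questions

1. *Can the exponent in Theorem 4.1 be reduced to $1+o(1)$?* The learner would then match the growth exponent of the clairvoyant on every disturbance sequence. Our controller uses one time scale for all modes, which is wasteful when the Jordan blocks have different sizes.
2. *How large a margin does a deterministic controller need?* Theorem 4.3 shows that it needs a positive margin already for system (2). We do not know the exact value, or how it behaves as the order grows.
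3. *Can boundedness be strengthened to low regret?* A natural goal is sublinear regret for convex costs against all stabilizing linear controllers whose inputs are admissible on the realized disturbances.
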